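# Round Lower Bounds for Privately Learning Separated Function Classes: A Random Restriction Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-efficient algorithms reduce a learning problem to empirical risk minimization (ERM). Block and Shetty use a single perturbed ERM call to learn $\rho$-separated classes with differential privacy, at a sample size that grows as $\rho^{-2}$. We show that a polynomial dependence on $1/\rho$ is forced by limited adaptivity, and we determine its exponent. For binary classes, a private learner that makes $k$ rounds of polynomially many ERM calls needs $\rho^{-1/k+o(1)}$ examples, even when the exponential mechanism needs only $\rho^{-o(1)}$. We also give a $k$-round algorithm that attains this exponent. Thus every additional round helps, and $\Theta(\log(1/\rho)/\log\log(1/\rho))$ rounds are necessary and sufficient for a polylogarithmic dependence on $1/\rho$. For real-valued classes accessed through linear objectives, we show that $\widetilde\Omega(\rho^{-2})$ examples are needed however many calls are made. Our main tool is an inequality showing that a large cluster of points in a small random subcube is not much more likely to meet a halfspace than a single random point.

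## 1 Introduction

The exponential mechanism privately learns any finite class $\mathcal F$ from a number of examples proportional to $\log|\mathcal F|$ (McSherry and Talwar, 2007; Kasiviswanathan et al., 2011). It requires sampling from a distribution over the whole class, whereas the tool available in practice is usually an optimizer. Neel, Roth and Wu (2019) therefore asked what can be learned privately when the class is accessed through an ERM oracle.

Block and Shetty (2025) proposed a sufficient condition, $\rho$-separation, which asks that distinct functions be at $L^2$ distance at least $\rho$ on a known set of points. Their learner adds a Gaussian process to the empirical loss and calls the oracle once. Its cost of privacy scales as $\rho^{-2}$. This factor can be exponentially larger than $\log|\mathcal F|$, and it has no counterpart in the exponential mechanism. Does it come from their analysis, from their algorithm, or from the oracle?

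In this work we show that the answer depends on how many times the learner may look at the oracle's answers before choosing new calls.

- For binary classes, learners with $k$ rounds of calls need $\rho^{-1/k+o(1)}$ examples (Theorem 1). The bound allows an exact oracle with arbitrary weights, quasi-polynomially many calls, and outputs that combine many hypotheses.
- A $k$-round algorithm matches this exponent (Theorem 2). In particular, the optimal exponent for non-adaptive learners is $1$.
- For real-valued classes and the linear objectives used by the learner of Block and Shetty under absolute loss, the exponent $2$ cannot be improved by any number of calls (Theorem 3).

Section 2 sets up the model and Section 3 states the results. Section 4 presents the three lemmas on which they rest. Related work is discussed in Appendix A, and the remaining proofs are in Appendices B–D.

## 2 Prerequisite Notions and Rounds of Adaptivity

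### 2.1 Notions from Learning Theory

Throughout, $\mathcal F$ is a finite class of at least two functions $\mathcal X\to[-1,1]$. It is *binary* if they take values in $\{\pm1\}$. Labels lie in $\{\pm1\}$ and the loss is
$$\ell(y',y)=|y'-y|/2=(1-yy')/2,$$
which is the zero-one loss for binary classes. We write $L_S(f)$ for the total loss of $f$ on a sample $S$.

A learner *$\alpha$-learns* $\mathcal F$ from $n$ examples if, for every distribution, with probability at least $2/3$ its output has expected loss within $\alpha$ of the best in $\mathcal F$.

**Definition 1 (Differential privacy; Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all samples $S,S'$ that differ in one example.

**Definition 2 (Separation; Block and Shetty, 2025).** Points $Z=(z_1,\dots,z_m)$ *$\rho$-separate* $\mathcal F$ if $\frac1m\sum_i(f(z_i)-g(z_i))^2\ge\rho^2$ for all distinct $f,g\in\mathcal F$.

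For a binary class, this says that distinct functions disagree on at least a $\rho^2/4$ fraction of $Z$.

**The oracle.** Given points $x_i$ and real weights $w_i$, the oracle returns an exact minimizer of $\sum_iw_if(x_i)$ over $\mathcal F$. It breaks ties by a fixed order. Every function of a sign is affine, so for binary classes this is the general ERM oracle of Block and Shetty, with an arbitrary loss at each point.

**Additional notation.** We write $f|_Z$ for the vector of values of $f$ on $Z$. A halfspace is a set $\{v:\langle w,v\rangle\ge t\}$; on a finite cube, strict inequalities define the same family. Logarithms are natural unless a base is shown. A standard Laplace variable has density $e^{-|x|}/2$.

### 2.2 Key Resource: Rounds of Oracle Calls

**Definition 3.** A *black-box learner* receives a sample, the separating points, and the parameters of the problem. It may call the oracle on points from the sample and from $Z$, and may evaluate returned hypotheses for free. It either aborts or releases a list $f_1,\dots,f_l$ of returned hypotheses together with a rule that predicts from $(f_1(x),\dots,f_l(x))$.

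It is a *$(k,Q)$-learner* if it always makes at most $Q$ calls in at most $k$ rounds, where all calls of a round are chosen before any of them is answered.

Proper learners release a single hypothesis, and the private learner of Block and Shetty is a $(1,1)$-learner. Computation between calls is unrestricted. The restriction on query points expresses that the learner has no further source of informative points. It can be enforced by embedding the domain at random in a much larger set on which every hypothesis equals $1$.

## 3 Main Results

### 3.1 A Lower Bound for Learners with Few Rounds

**Theorem 1.** *Let $\zeta\in(0,1)$, $0<\rho\le1/e$ and $k,Q\ge1$. Put $K=\lceil(16\log(1/\rho))^{1/\zeta}\rceil$ and suppose that $\rho^{-(1-\zeta)/k}\ge K^3$. There is a family of binary classes with oracles, each satisfying*
$$\log|\mathcal F|=O(K^4+K^2\log Q)$$
*and each $\rho$-separated by the same $O(\rho^{-2}\log|\mathcal F|)$ points, with the following property.*

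*Let $\alpha\le1/4$, $\varepsilon\le1$ and $\delta\le1/(100n)$. If, for every class in the family, a $(k,Q)$-learner is $(\varepsilon,\delta)$-private and $\alpha$-learns from $n$ examples, then*
$$n\ \ge\ \frac{\rho^{-(1-\zeta)/k}}{25K^2\,\alpha\varepsilon}.$$
*This holds even if accuracy is required only on realizable distributions.*

For fixed $\zeta$ and quasi-polynomial $Q$, both $K$ and $\log|\mathcal F|$ are polylogarithmic in $1/\rho$. At constant $\alpha$ and $\varepsilon$, these classes are therefore learned from polylogarithmically many examples by the exponential mechanism, and also by one non-private ERM call.

### 3.2 An Algorithm with the Same Exponent

Our algorithm privately fixes the labels of its output on $k$ successively larger random sets of separating points. Each set of labels shrinks the diameter of the remaining class, which reduces the cost of the next perturbation. Set
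$$d=\log\frac{4k|\mathcal F|^2}{\delta},\qquad r=\Big(\frac4{\rho^2}\Big)^{1/k},\qquad m_j=\lceil dr^j\rceil,$$
$$\tau=2+\frac{2k}\varepsilon\log\frac{2k}\delta,\qquad \sigma=240\,k\tau\log_2(4m_k)\log_2|\mathcal F|.$$

> **Algorithm 1: Perturbed ERM in $k$ rounds**
>
> Start with $\mathcal F_0=\mathcal F$. For $j=1,\dots,k$:
>
> 1. Draw a list $Z_j$ of $m_j$ independent uniform points of $Z$. Draw independent standard Laplace variables $\xi_0$ and $\xi=(\xi_1,\dots,\xi_{m_j})$.
> 2. Give each pattern $v\in\{f|_{Z_j}:f\in\mathcal F_{j-1}\}$ the score
> $$X_v=\min\{L_S(f):f\in\mathcal F_{j-1},\ f|_{Z_j}=v\}+\sigma\langle\xi,v\rangle.$$
> Find the pattern $v_j$ of least score and its gap $g_j$ to the second least. If there is only one pattern, set $g_j=\infty$.
> 3. If $g_j+(2k/\varepsilon)\xi_0\le\tau$, abort. Otherwise set $\mathcal F_j=\{f\in\mathcal F_{j-1}:f|_{Z_j}=v_j\}$.
>
> Output the hypothesis that realized $v_k$.

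**Theorem 2.** *Let $\mathcal F$ be binary and $\rho$-separated, with $\rho,\varepsilon\le1$ and $\delta\le1/20$. Algorithm 1 is an $(\varepsilon,\delta)$-private proper learner that makes $O(kd/\rho^2)$ calls in $k$ rounds. For a universal constant $C$, it $\alpha$-learns $\mathcal F$ whenever*
$$n\ \ge\ C\left(\frac{\log|\mathcal F|}{\alpha^2}+\frac{\rho^{-1/k}}{\alpha\varepsilon}\cdot k^3d^2\log\frac{2k}\delta\,\log\frac d\rho\right).$$

Together, the two theorems give a strict hierarchy.

**Corollary 1.** *Fix $\alpha=1/4$, $\varepsilon=1$ and $\delta=1/(100n)$. Consider private black-box learners for all binary $\rho$-separated classes that make $\mathrm{poly}(\log|\mathcal F|,1/\rho)$ calls.*

1. *For each fixed $k$, the infimum of the exponents $c$ such that $k$ rounds and $\rho^{-c}\,\mathrm{poly}(\log|\mathcal F|)$ examples suffice is exactly $1/k$.*
2. *The number of rounds needed to learn from $\mathrm{poly}(\log|\mathcal F|,\log(1/\rho))$ examples is $\Theta(\log(1/\rho)/\log\log(1/\rho))$.*

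**Comparison to Block and Shetty (2025).** The privacy term in their Theorem 2 is $\widetilde O(\mathcal G(\mathcal F)^2/(\rho^2\alpha\varepsilon))$, where $\mathcal G(\mathcal F)\le\sqrt{2\log|\mathcal F|}$ is the Gaussian complexity. For binary classes, Corollary 1 says exactly how far the exponent of $\rho$ can be lowered with each number of rounds. We do not determine the optimal power of $\log|\mathcal F|$, and their bound remains better than Theorem 2 when $\rho$ is constant.

A separator set of size $m$, meaning a set on which any two hypotheses differ, gives $\rho=2/\sqrt m$. In that language the optimal dependence is $m^{1/(2k)\pm o(1)}$, up to powers of $\log|\mathcal F|$. The bounds stated by Neel et al. (2019) and by Block and Shetty grow as $m^{3/2}$ and $m$, respectively.

### 3.3 Real-Valued Classes

For real-valued classes, a linear objective cannot in general constrain the values of a hypothesis, and adaptivity need not help.

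**Theorem 3.** *For every sufficiently small $\rho$ there is a real-valued $\rho$-separated class with $\log|\mathcal F|=O(\log^2(1/\rho))$, and an oracle for it, such that the following holds. For $\alpha,\varepsilon,\delta$ as in Theorem 1, every $(\varepsilon,\delta)$-private black-box learner that $\alpha$-learns $\mathcal F$, with any number of calls, needs*
$$n=\Omega\left(\frac1{\rho^2\log(1/\rho)\,\alpha\varepsilon}\right).$$

This meets the privacy term stated by Block and Shetty up to logarithmic factors. Unlike Theorem 1, it covers only linear objectives. These are the calls their algorithm makes under our loss, but their general oracle also permits nonlinear losses.

For real-valued classes we claim only the lower bound, because their privacy argument needs an additional condition, such as equality of norms on $Z$. Suppose three functions are identically $-1$, $0$ and $1$ on $Z$ and have equal empirical loss. A Gaussian perturbation of scale $\eta$ almost never selects the middle one, yet changing one example can give it probability of order $1/\eta$. Binary classes are unaffected by this example, and none of our proofs uses their results.

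## 4 Analysis Techniques

### 4.1 A Halfspace Inequality for Random Restrictions

The lower bound must control calls with arbitrary weights, from dense Gaussian perturbations to hard constraints on a few points. The following lemma handles them all at once. Write $\mathrm{vol}$ for the uniform measure on the cube.

**Lemma 1.** *Let $0<\gamma\le1/4$ and $I\ge1$. Let $J\subseteq[m]$ contain each coordinate independently with probability $\gamma$. Let $v^1,\dots,v^M$, with $M\le e^I$, be random points of $\{\pm1\}^m$ that agree outside $J$. Suppose that, given $J$, each point is uniform and their common part outside $J$ is independent of $(v^1_J,\dots,v^M_J)$. Then every halfspace $H$ satisfies*
$$\mathbb P(\exists a:\ v^a\in H)\le4\exp\big(2\sqrt\gamma\,I+6\sqrt I\big)\big(\mathrm{vol}(H)+e^{-I}\big).$$

A union bound would lose a factor $e^I$. The lemma, proved in Appendix B, replaces this by roughly $e^{2\sqrt\gamma I}$.

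Our hard class is the set of leaves of a tree of random restrictions. Each node carries one of $K$ digits, and larger digits are exponentially rarer. When $\sqrt\gamma$ is somewhat smaller than $1/K$, Lemma 1 shows that the freedom to optimize below a node cannot compensate for a rare digit. A newly discovered node therefore has the smallest digit compatible with the values of the returned hypothesis on the sample, and these digits spell out part of an example.

Each level multiplies the number of digit strings by $K$ and shrinks $L^2$ distances by $\sqrt\gamma$. So there is room for nearly $1/\rho$ strings. We divide the levels into $k$ blocks and show that each round after the first can remove the trace of the sample from only one more block. Appendix C gives the full argument.

### 4.2 From Exposed Hypotheses to Privacy Violations

Both lower bounds use the same kind of class. Its domain consists of $Z$, a dummy point $x_0$, and the pairs $(\theta,y)\in\{1,\dots,P-1\}^k\times\{\pm1\}$.

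We call a class on this domain *ranked* if each $f$ has ranks $a_1(f),\dots,a_k(f)\in\{0,\dots,P-1\}$ such that
$$f(x_0)=1,\qquad f(\theta,y)=\begin{cases}y&\text{if }a_j(f)\ge\theta_j\text{ for all }j,\\1&\text{otherwise,}\end{cases}\tag{1}$$
and some member has all ranks equal to $P-1$.

Given a sample, let $\Theta_j$ consist of $0$ and the values $\theta_j$ that occur in the sample. A hypothesis is *exposed* if $a_j(f)\in\Theta_j$ for some $j$.

**Lemma 2.** *Let $P\ge200k$, $\alpha\le1/4$, $\varepsilon\le1$ and $\delta\le1/(100n)$. Let $\mathcal F$ be a random ranked class with an oracle. Suppose a black-box learner is $(\varepsilon,\delta)$-private and $\alpha$-learns for every realization of $\mathcal F$. Suppose also that, for every fixed sample, all returned hypotheses are exposed with probability at least $9/10$. Then $n>P/(800k\alpha\varepsilon)$.*

*Proof.* Let $t=\lfloor(P-1)/(100k)\rfloor\ge P/(200k)$, and suppose for contradiction that $n\le t/(4\alpha\varepsilon)$.

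Draw $\theta^1,\dots,\theta^t$ uniformly, independently of each other and of $\mathcal F$. An example is $(x_0,1)$ with probability $1-4\alpha$. Otherwise it is $((\theta^i,y),y)$ for a uniform index $i$ and a uniform sign $y$. This distribution is realizable.

A hypothesis with a zero rank equals $1$ on the whole support. A predictor built only from such hypotheses has loss at least $2\alpha$. Hence, with probability at least $2/3$, the released list contains a hypothesis with all ranks positive. Let $\hat f$ be the first one, and let $E_i$ be the event that $\hat f$ exists and $a_j(\hat f)=\theta^i_j$ for some $j$. If $\hat f$ is exposed then some $E_i$ occurs, so
$$\sum_i\mathbb P(E_i)\ge\frac23-\frac1{10}>\frac12.$$

Now condition on the class and on the indices and signs used to generate the sample. Let $n_i$ be the number of examples with index $i$. Replacing $\theta^i$ in the sample by an independent copy changes at most $n_i$ examples and makes the output independent of $\theta^i$. Applying privacy $n_i$ times, and then averaging over the vectors $\theta$, bounds the conditional probability of $E_i$ by
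$$e^{\varepsilon n_i}\Big(\frac k{P-1}+n_i\delta\Big).$$

The count $n_i$ is binomial with mean $\nu=4\alpha n/t\le1/\varepsilon$. Therefore $\mathbb Ee^{\varepsilon n_i}\le e^{\nu(e^\varepsilon-1)}\le6$ and $\mathbb E[n_ie^{\varepsilon n_i}]\le6e^\varepsilon\nu\le17\nu$. It follows that
$$\sum_i\mathbb P(E_i)\le\frac{6tk}{P-1}+68\alpha n\delta\le0.06+0.17,$$
a contradiction. ∎

### 4.3 Isolation and the Proof of Theorem 2

The classical isolation lemma bounds the probability of a near tie with a factor linear in the number of coordinates. For a small class, logarithmic factors suffice. We prove the following in Appendix D.1.

**Lemma 3.** *Let $V\subseteq\{\pm1\}^m$ have at least two elements. Let $X_v=c_v+\langle\xi,v\rangle$, where the $c_v$ are arbitrary reals and the $\xi_i$ are independent standard Laplace variables. For every $a>0$, the gap $g$ between the two least scores satisfies*
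$$\mathbb P(g\le a)\le6a\log_2(4m)\log_2|V|.$$

*Proof of Theorem 2.*

**Implementation.** In round $j$, make one call for each point of $Z_j$ and each sign. The call minimizes $L_S(f)+\sigma\langle\xi,f|_{Z_j}\rangle$ plus two penalties. A large weight requires the chosen sign at the chosen point, and still larger weights require membership in $\mathcal F_{j-1}$. The unpenalized objective has a known bounded range, so finite weights suffice.

Each answer lies in $\mathcal F_{j-1}$ and is optimal for its own pattern. The two best patterns differ at some point, so both occur among the answers. Thus $2m_j$ parallel calls determine $v_j$, $g_j$ and a hypothesis realizing $v_j$.

**The random points.** Let $\Delta(f,g)$ be the fraction of $Z$ on which $f$ and $g$ disagree. Let $\mathcal E$ be the event that the following hold for all $j$ and all $f,g\in\mathcal F$:

- If $\Delta(f,g)\ge r^{-j}$, then $f$ and $g$ disagree somewhere on $Z_j$.
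- If $\Delta(f,g)\le r^{-(j-1)}$, then they disagree on at most $6dr$ entries of $Z_j$.

Each statement fails with probability at most $e^{-d}$. For the second, use Chernoff's bound and the fact that the mean is at most $2dr$. Hence $\mathbb P(\mathcal E^c)\le2k|\mathcal F|^2e^{-d}=\delta/2$.

On $\mathcal E$, the patterns in round $j$ have Hamming diameter at most $6dr$. Moreover $\mathcal F_k$ is a singleton, because distinct functions have $\Delta\ge\rho^2/4=r^{-k}$.

**Privacy.** Fix lists $Z_j$ for which $\mathcal E$ holds, and fix the vectors $\xi$. Consider round $j$ given the earlier patterns. Changing one example changes each score by at most $1$, and hence the gap by at most $2$.

If the best pattern stays the same, the round is $(\varepsilon/k,0)$-private by the Laplace mechanism. If it changes, both gaps are at most $2$, and both runs abort except with probability at most $\delta/(4k)$. By composition, the sequence of accepted patterns is $(\varepsilon,\delta/2)$-private. On $\mathcal E$ this sequence determines the output. Adding $\mathbb P(\mathcal E^c)$ gives $(\varepsilon,\delta)$-privacy.

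**Accuracy.** Lemma 3 and the choice of $\sigma$ give $\mathbb P(g_j\le2\tau)\le1/(20k)$. When $g_j>2\tau$, the test fails with probability at most $\delta/(4k)$. So the algorithm aborts with probability at most $1/20+\delta/4$.

Let $u$ be the pattern on $Z_j$ of a minimizer of $L_S$ in $\mathcal F_{j-1}$. Since $X_{v_j}\le X_u$,
$$\min_{\mathcal F_j}L_S-\min_{\mathcal F_{j-1}}L_S\le\sigma\max_v\langle\xi,u-v\rangle.$$
We have $\mathbb Ee^{\lambda\xi_i}\le e^{2\lambda^2}$ for $|\lambda|\le1/2$. On $\mathcal E$, the choice $\lambda=1/(2\sqrt r)$ therefore gives
$$\mathbb E_\xi\max_v\langle\xi,u-v\rangle\le\frac2\lambda\big(d+12dr\lambda^2\big)=16d\sqrt r.$$

Sum over the rounds and apply Markov's inequality. Outside a further event of probability $1/20$, the output has excess total loss at most $320k\sigma d\sqrt r$. Since $\sqrt r\le2\rho^{-1/k}$, this is at most $\alpha n/2$ for the stated $n$.

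Finally, by Hoeffding's inequality, with probability at least $19/20$ every empirical mean loss is within $\alpha/4$ of its expectation. The failure probabilities sum to less than $1/3$. ∎

## References

- I. Attias, S. Hanneke and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
- E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- A. Block, M. Bun, R. Desai, A. Shetty and Z. S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
- A. Block and A. Shetty. Small loss bounds for online learning separated function classes: A Gaussian process perspective. arXiv:2502.10292, 2025.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
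- M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC, 2016.
- K. Dalal. Counting the onion. *Random Structures & Algorithms*, 2004.
- C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- M. Furst, J. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 1984.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, 1994.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
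- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- S. Neel, A. Roth, G. Vietri and Z. S. Wu. Oracle efficient private non-convex optimization. ICML, 2020.
- S. Neel, A. Roth and Z. S. Wu. How to use heuristics for differential privacy. FOCS, 2019.
- P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.
- A. Smith and A. Thakurta. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
- S. Voitovych, A. Shetty, N. Golowich and A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.
- C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

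## A Related Work

**Oracle-efficient private learning.** Neel et al. (2019, 2020) and Block and Shetty (2025) give algorithms under separation conditions, and Block et al. (2024) use public data. The closest negative result is the barrier of Neel et al. (2019), derived from Hazan and Koren (2016). It applies to algorithms that output an exact minimizer of a perturbed loss, on classes with no small separator set supplied.

Bun and Zhandry (2016) separate efficient private and non-private learning under cryptographic assumptions. Lemma 2 uses their idea that a threshold learned through restricted access identifies a training example. We know of no earlier lower bound that relates private sample complexity to separation or to rounds of ERM calls.

**Other oracle lower bounds.** Hiding good hypotheses behind ones the oracle prefers goes back at least to Hazan and Koren (2016). Attias et al. (2025) and Wu (2026) prove mistake lower bounds with ERM oracles, the latter also for classes with polylogarithmic $\log|\mathcal F|$. Okoroafor (2026) proves a black-box sample lower bound for multicalibration. Voitovych et al. (2026, Theorem 3.4) restrict query points much as we do. These results concern non-private problems. Rounds of adaptivity are a standard resource in optimization; see Balkanski and Singer (2018).

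**Techniques.** Random restrictions come from circuit complexity (Furst et al., 1984). Lemma 1 combines exponential tilting with hypercontractivity. The gap test in Algorithm 1 is propose-test-release (Dwork and Lei, 2009; Smith and Thakurta, 2013).

Lemma 3 is a small-class version of the winner-gap bounds of Mulmuley et al. (1987) and Beier and Vöcking (2006). Its proof uses an entropy form of one-inclusion graph sparsity (Haussler et al., 1994), and subsampling in the style of Valiant and Vazirani (1986). Theorem 3 is suggested by the large number of convex layers of points in a ball (Dalal, 2004).

## B Proof of Lemma 1

We use the two-point inequality of Bonami (1970): if $x$ is a uniform sign, $p\ge2$ and $\beta\in\mathbb R$, then $\|1+\beta x\|_p\le\sqrt{1+(p-1)\beta^2}$. In particular, this norm is at most $1+p\beta^2/2$.

Write $H=\{v:\langle w,v\rangle\ge t\}$. We may assume $0<\mathrm{vol}(H)<1/2$, since otherwise the claim is immediate.

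**Choosing a tilt.** For $\lambda\ge0$ put
$$\beta_i=\tanh(\lambda w_i),\qquad W=\sum_i\beta_i^2,\qquad\Lambda(v)=\prod_i(1+\beta_iv_i).$$
Let $\nu_\lambda$ have density $\Lambda$ with respect to $\mathrm{vol}$. This density is proportional to $e^{\lambda\langle w,v\rangle}$, so $\nu_\lambda(H)\to1$ as $\lambda\to\infty$. Increase $\lambda$ from zero until either $\nu_\lambda(H)=1/2$ or $W=2I$. At that point $\nu_\lambda(H)\le1/2$ and $0<W\le2I$.

Let $Y=\log\Lambda$, and let $\bar Y$ be its mean under $\nu_\lambda$. Pinsker's inequality in each coordinate gives $\bar Y\ge W/2$. Since $|u|\le|\sinh u|$,
$$\mathrm{Var}_{\nu_\lambda}(Y)=\sum_i\frac{(\lambda w_i)^2}{\cosh^2(\lambda w_i)}\le W.$$
By Chebyshev's inequality, the set $G=\{|Y-\bar Y|\le2\sqrt W\}$ has $\nu_\lambda(G)\ge3/4$.

Thus $G$ contains a point outside $H$. As $Y$ increases with $\langle w,v\rangle$, we obtain
$$\Lambda(v)\ge e^{\bar Y-2\sqrt W}\quad\text{for all }v\in H.\tag{2}$$
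If $\nu_\lambda(H)=1/2$, then $\nu_\lambda(H\cap G)\ge1/4$, and so $\mathrm{vol}(H)\ge\frac14e^{-\bar Y-2\sqrt W}$. If $W=2I$, then $e^{-\bar Y}\le e^{-I}$. In both cases,
$$e^{-\bar Y}\le4e^{2\sqrt W}\big(\mathrm{vol}(H)+e^{-I}\big).\tag{3}$$

**Bounding the maximum.** Given $J$, the factors of $\Lambda(v^a)$ outside $J$ are common to all $a$. Their product has mean one and is independent of the remaining factors. Bounding a maximum by an $\ell^p$ norm and using Jensen's inequality gives
$$\mathbb E\big[\max_a\Lambda(v^a)\,\big|\,J\big]\le M^{1/p}\prod_{i\in J}\|1+\beta_ix\|_p.$$
Average over $J$ and take $p=\gamma^{-1/2}\ge2$:
$$\mathbb E\max_a\Lambda(v^a)\le e^{I/p}\prod_i\big(1+\gamma p\beta_i^2/2\big)\le e^{I/p+\gamma pI}=e^{2\sqrt\gamma I}.\tag{4}$$

By (2), (4) and Markov's inequality, the probability in the lemma is at most $e^{-\bar Y+2\sqrt W+2\sqrt\gamma I}$. Now apply (3) and $4\sqrt W\le6\sqrt I$. ∎

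## C Proof of Theorem 1

### C.1 The construction

Put $R=\log(1/\rho)$ and
$$h=\Big\lfloor\frac R{k\log(16RK)}\Big\rfloor,\qquad D=kh,\qquad P=K^h.$$
Since $16R\le K^\zeta$, we have
$$P\ge\rho^{-(1-\zeta)/k}/K\ge K^2.\tag{5}$$
In particular $h\ge2$. Also $D\le R$, so $k\le R/2\le K/32$ and $P\ge200k$. Define
$$\gamma=(16DK)^{-2},\qquad s=1200(DK+\log Q),\qquad I=2DKs,$$
$$B=\lceil e^{sK}\rceil,\qquad N=B^D,\qquad m=\lceil48\rho^{-2}\log N\rceil.$$
These choices ensure that
$$\gamma^D\ge\rho^2,\qquad N\le e^I,\qquad2\sqrt\gamma\,I+6\sqrt I\le s/2.\tag{6}$$

Take a complete $B$-ary tree of depth $D$, and equip it with two independent kinds of randomness.

*Digits.* Each non-root node $c$ receives an independent digit $\mathrm{dig}(c)\in\{0,\dots,K-1\}$, equal to $b$ with probability $p_b\propto e^{-sb}$. Divide depths $1,\dots,D$ into $k$ consecutive blocks of length $h$. For a leaf $f$, the digits on its path in block $j$ form the base-$K$ expansion of $a_j(f)$, with the most significant digit first.

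*Restrictions.* At the root, all $m$ coordinates are free. A child inherits the fixed coordinates of its parent. Independently for each free coordinate, it keeps that coordinate free with probability $\gamma$ and otherwise fixes it to a uniform sign. At a leaf $f$, the remaining free coordinates are filled with uniform signs. The resulting vector is $f|_Z$.

Extend each leaf to the rest of the domain by (1). The class consists of these $N$ functions, and the oracle breaks ties in favor of the leftmost leaf. We have $\log N\le I=O(K^4+K^2\log Q)$.

We record two facts about the digits. First,
$$\sum_{b'>b}p_{b'}\le2e^{-s}p_b.\tag{7}$$
Second, $Bp_b\ge e^s/2$ for every $b$. So, from any node, a path to a leaf with any prescribed digits exists with probability at least
$$1-D\exp(-e^s/2)\ge0.99.\tag{8}$$
In particular, with probability at least $0.99$ some leaf has all ranks equal to $P-1$.

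If two leaves have their last common ancestor at depth $l$, they disagree at each coordinate independently with probability $\gamma^l/2\ge\rho^2/2$. By Chernoff's bound, they have fewer than $\rho^2m/4$ disagreements with probability at most $e^{-\rho^2m/16}\le N^{-3}$. Hence the class is ranked and $\rho$-separated with probability at least $0.98$.

### C.2 New blocks reveal the sample

Fix a sample and a $(k,Q)$-learner. The *corner* of a leaf $f$ is the vector $\kappa$ whose entry $\kappa_j$ is the largest element of $\Theta_j$ not exceeding $a_j(f)$. By (1), the corner determines the values of $f$ on all sample points outside $Z$. Every call therefore has an objective of the form
$$\langle w,f|_Z\rangle+\psi(\text{corner of }f).\tag{9}$$
We also regard a corner as a string of $D$ digits, so there are at most $K^D$ corners.

A node is *visited* when a leaf of its subtree is returned. It is *new* in a round if it was not visited in an earlier round.

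**Lemma 4.** *With probability at least $0.99$ over the tree and the learner's coins, the following holds in every round. If $f$ is returned and the first node of block $j$ on its path is new, then $a_j(f)\in\Theta_j$.*

*Proof.* Fix a non-root node $c$, lying in block $j$. Let $\mathcal H_c$ be the $\sigma$-field generated by the learner's coins and all the randomness of the tree except that used at $c$ and its descendants.

**Deleting a subtree.** Consider the run with the same coins in which the oracle ignores the subtree of $c$. This run is $\mathcal H_c$-measurable. It makes the same calls as the real run up to and including the first round in which $c$ is visited. If $c$ is never visited, the two runs coincide.

For a call $q$ of the deleted run and a corner $\kappa$, let $H_{c,q,\kappa}$ be the set of vectors $v$ such that a leaf in the subtree of $c$, with vector $v$ and corner $\kappa$, would be preferred to the answer given. All leaves in that subtree lie on the same side of that answer in the tie-breaking order. By (9), $H_{c,q,\kappa}$ is therefore a halfspace, and it is $\mathcal H_c$-measurable.

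If the subtree actually contains a leaf with corner $\kappa$ and vector in $H_{c,q,\kappa}$, then $c$ is visited in the real run. Otherwise the runs would coincide and the answer to $q$ would be wrong.

Call $(c,\kappa)$ *aligned* if both of the following hold:

- For each $j'<j$, the rank of block $j'$ on the path to $c$ rounds down in $\Theta_{j'}$ to $\kappa_{j'}$.
- The digits of block $j$ strictly above $c$ agree with those of $\kappa$.

Alignment is $\mathcal H_c$-measurable. Condition on $\mathcal H_c$, and fix an aligned pair and a call $q$. Let $b$ be the digit of $\kappa$ at the depth of $c$. Let $\omega$ be the fraction of the subcube of the parent of $c$ that lies in $H_{c,q,\kappa}$. Finally, put
$$\pi_c=\mathbb P(c\text{ is ever visited}\mid\mathcal H_c).$$

**The digit $b$.** By (8), with probability at least $p_b/2$, the node $c$ has digit $b$ and has a path below it that follows the remaining digits of $\kappa$. Choose the leftmost such path. By alignment, its leaf has corner $\kappa$. The choice used only digits, so the vector of this leaf is uniform on the parent's subcube. Hence
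$$\pi_c\ge p_b\,\omega/2.\tag{10}$$

**Larger digits.** Let $E_{c,q,\kappa}$ be the event that $(c,\kappa)$ is aligned, $\mathrm{dig}(c)>b$, and some leaf in the subtree of $c$ has its vector in $H_{c,q,\kappa}$.

Apply Lemma 1 within the parent's subcube, taking $J$ to be the free set of $c$. The vectors are independent of the digits, so (6), (7) and (10) give
$$\mathbb P(E_{c,q,\kappa}\mid\mathcal H_c)\le2e^{-s}p_b\cdot4e^{s/2}\big(\omega+e^{-I}\big)\le8e^{-s/2}\big(2\pi_c+e^{-I}\big).$$

At most $QD$ non-root nodes are visited, so $\sum_c\mathbb E\pi_c\le QD$. There are at most $2N\le2e^I$ nodes. Summing over nodes, calls and corners, the probability that any $E_{c,q,\kappa}$ occurs is at most
$$8e^{-s/2}QK^D(2QD+2)\le32e^{-s/2}Q^2DK^D\le0.01.$$

**Conclusion.** Suppose a call $q$ returns $f$, the first node of block $j$ on its path is new, and $a_j(f)\notin\Theta_j$. Let $\kappa$ be the corner of $f$, so that $a_j(f)>\kappa_j$. Let $c$ be the node on the path to $f$ at the first digit where these two numbers differ.

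Then $(c,\kappa)$ is aligned, and $\mathrm{dig}(c)$ exceeds the corresponding digit of $\kappa$. The node $c$ is new, so $q$ is also a call of the deleted run. The oracle prefers $f$ to that run's answer, so $f|_Z\in H_{c,q,\kappa}$. Thus $E_{c,q,\kappa}$ occurs. ∎

### C.3 One block per round

Assume the event of Lemma 4. We show by induction that a leaf $f$ returned in round $i$ has at most $i-1$ indices $j$ with $a_j(f)\notin\Theta_j$.

If the first node of every block on its path is new, there are no such indices. This covers round $1$. Otherwise, let $j_0$ be the last block whose first node on the path is not new. Some leaf $g$ returned in an earlier round passes through that node, so $f$ and $g$ have the same ranks in the blocks before $j_0$. By induction, these blocks contribute at most $i-2$ indices. Block $j_0$ contributes at most one, and by Lemma 4 the later blocks contribute none.

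There are $k$ blocks and at most $k$ rounds, so every returned hypothesis is exposed.

Now condition the tree on being ranked and $\rho$-separated, and let the family in the theorem be the support of this distribution. For every fixed sample, all returned hypotheses are still exposed with probability at least $1-0.01/0.98>9/10$. Lemma 2, the bound $k\le K/32$ and (5) give
$$n>\frac P{800k\alpha\varepsilon}\ge\frac{\rho^{-(1-\zeta)/k}}{25K^2\alpha\varepsilon}.\qquad∎$$

## D Miscellaneous Proofs

### D.1 Proof of Lemma 3

We may assume $a\le1$. Ties have probability zero. Let $v^\star$ be the best pattern and put $p_v=\mathbb P(v^\star=v)$. We first show that
$$\mathbb P(g\le a\text{ and the two best patterns differ in one coordinate})\le a\log_2|V|.\tag{11}$$

Let $u,v\in V$ differ only in coordinate $i$, with $u_i=1$. Then $X_u-X_v=2(\xi_i-t)$ for a constant $t$. Let $E$ be the event that $u$ is best among the patterns with $i$th coordinate $1$, and $v$ is best among those with $i$th coordinate $-1$. This event is independent of $\xi_i$. On $E$, the sign of $\xi_i-t$ decides which of the two is best overall, so
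$$\min(p_u,p_v)\ge\tfrac12e^{-|t|}\,\mathbb P(E).$$
The contribution of this pair to (11) is at most
$$\mathbb P(E)\,\mathbb P(|\xi_i-t|\le a/2)\le\tfrac a2e^{a/2-|t|}\,\mathbb P(E)\le2a\min(p_u,p_v).$$

The binary entropy of $x$, in bits, is at least $2\min(x,1-x)$. Hence the sum of $2\min(p_u,p_v)$ over pairs in direction $i$ is at most the conditional entropy $\mathsf H(v_i^\star\mid v^\star_{-i})$. By the chain rule, these entropies sum to at most $\mathsf H(v^\star)\le\log_2|V|$. This proves (11).

For the general case, choose $l$ uniformly from $\{0,\dots,\lceil\log_2m\rceil\}$. Independently of $\xi$, let $A$ contain each coordinate with probability $2^{-l}$. Suppose the two best patterns differ in $w$ coordinates. Given $l=\lceil\log_2w\rceil$, the set $A$ contains exactly one of them with probability
$$w2^{-l}(1-2^{-l})^{w-1}\ge\frac1{2e}.$$
So this happens with overall probability at least $1/(6\log_2(4m))$.

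Project $V$ onto $A$, giving each projected pattern the least score of its preimages. Given $A$ and the noise outside $A$, these scores have the form required in the lemma. On the event just described, the two best projected patterns differ in one coordinate and have the same gap $g$. Applying (11) to the projection gives
$$\frac{\mathbb P(g\le a)}{6\log_2(4m)}\le a\log_2|V|.\qquad∎$$

### D.2 Proof of Theorem 3

Let $P\ge200$ and $\phi=1/(2\sqrt P)$. Choose $m=O(\log P)$ so that $\mathbb R^{m-1}$ contains $P$ unit vectors at mutual distance at least $1$. Let $\mathcal N$ be a maximal $\phi$-separated subset of the unit sphere of $\mathbb R^m$.

For each $c\in\mathcal N$, take such vectors $e_{c,0},\dots,e_{c,P-1}$ in $c^\perp$, and put
$$u_{c,a}=\sqrt{1-\phi^2/16}\;c+\frac\phi4e_{c,a},\qquad r_a=(1-\phi^2)^a\in[3/4,1].$$
Define a ranked class with a single rank by giving $f_{c,a}$ the rank $a$ and the vector $f_{c,a}|_Z=r_au_{c,a}$. The oracle breaks ties in favor of lower ranks.

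**Separation.** Each $u_{c,a}$ is a unit vector within $0.36\phi$ of $c$. It follows that any two of these vectors are at least $\phi/4$ apart. For unit vectors $u,u'$,
$$\|ru-r'u'\|_2^2=(r-r')^2+rr'\|u-u'\|_2^2.$$
The class is therefore $\rho$-separated whenever $\rho^2\le9/(1024Pm)$. We may take $P=\Theta(\rho^{-2}/\log(1/\rho))$. Since $|\mathcal N|\le(3/\phi)^m$, we have $\log|\mathcal F|=O(\log^2(1/\rho))$.

**Exposure.** For each $a$, every unit vector is within $1.36\phi$ of some $u_{c,a}$. Hence, for every $w$,
$$\min_c\langle w,u_{c,a}\rangle\le-(1-\phi^2)\|w\|_2.$$
Suppose $f$ has rank $a\notin\Theta_1$. Then $a\ge1$, and the hypotheses of rank $a-1$ agree with $f$ on all sample points outside $Z$. Moreover,
$$\min_c\langle w,f_{c,a-1}|_Z\rangle\le-r_a\|w\|_2\le\langle w,f|_Z\rangle.$$
So no call returns $f$. Every returned hypothesis is exposed, and Lemma 2 with $k=1$ gives $n>P/(800\alpha\varepsilon)$. ∎

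### D.3 Proof of Corollary 1

The upper bounds follow from Theorem 2, with $k=\lceil\log(1/\rho)/\log\log(1/\rho)\rceil$ for the second part.

For the lower bounds, apply Theorem 1 with $Q=\lceil\exp(\log^2(1/\rho))\rceil$. For fixed $\zeta$, both $K$ and $\log|\mathcal F|$ are polylogarithmic in $1/\rho$, and $Q$ exceeds any polynomial budget as $\rho\to0$. Since $\zeta$ can be arbitrarily small, the first part follows.

For the second part, take $\zeta=1/2$ and suppose $n$ is polylogarithmic in $1/\rho$. Theorem 1 implies
$$\rho^{-1/(2k)}\le\max\{K^3,\,25K^2n\}.$$
Taking logarithms gives $k=\Omega(\log(1/\rho)/\log\log(1/\rho))$. ∎
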